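# Optimal Dimension Reduction for Projective Clustering in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(k,j)$-projective clustering, the rows of $A\in\mathbb R^{n\times d}$ are to be fitted by $k$ subspaces of dimension $j$. Put $s=k(j+1)$. Pratap and Sen reduce $A$ to a matrix of rank $\lceil 52s/\epsilon^2\rceil$ that preserves the cost of every solution within a factor $1\pm\epsilon$, after adding a constant. They need time $O(\mathrm{nnz}(A)s/\epsilon^3+(n+d)s^2/\epsilon^6)$. We obtain this guarantee with rank $\lceil(1+\eta)s(1+1/\epsilon)^2\rceil$, for any fixed $\eta>0$, in factored form and in time $O(\mathrm{nnz}(A)+(s/\epsilon^2)^\omega)$. We also answer both of their open questions. Rank $\Omega(k(j+1)/\epsilon^2)$ is necessary for all $k\ge2$, and the reduction can be built from $O(s/\epsilon^2)$ rows and columns of $A$ within the same time bound.

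## 1 Introduction

**Coresets and dimension reduction:** A coreset is a small summary of a dataset from which the cost of every candidate solution can be estimated. For high-dimensional data it is often built in two steps. The points are first moved into a subspace of low dimension, and then their number is reduced. This paper determines how small the dimension in the first step can be, and gives a fast way to reach it.

**Projective clustering:** Different clusters of a dataset may lie near different subspaces. Projective clustering models this by asking for a union $\mathcal C$ of $k$ linear or affine $j$-dimensional subspaces that minimizes $\mathrm{dist}^2(A,\mathcal C)$, the sum of squared distances from the rows of $A$ to $\mathcal C$. It includes $k$-means ($j=0$) and principal component analysis ($k=1$). In general the number of points cannot be made sublinear [13], so dimension reduction is especially important here.

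### 1.1 Our contribution

We seek a matrix $A^*$ of small rank and a number $\Delta^*$ such that
$$\left|\mathrm{dist}^2(A^*,\mathcal C)+\Delta^*-\mathrm{dist}^2(A,\mathcal C)\right|\le\epsilon\,\mathrm{dist}^2(A,\mathcal C)\tag{1}$$
for all candidates $\mathcal C$ simultaneously. Feldman, Schmidt and Sohler [12] achieved (1) with the SVD, and Pratap and Sen [19] replaced the SVD by a randomized low-rank approximation. The latter paper asks for a better bound on the rank or a matching lower bound. It also asks for a construction by row or column selection.

Below, $\omega$ is any constant larger than the exponent of matrix multiplication, for example $2.38$.

**Theorem 1.** *Fix $\eta\in(0,1]$. Given $A\in\mathbb R^{n\times d}$, $\epsilon\in(0,1)$ and an integer $s\ge1$, put $m=\lceil(1+\eta)s(1+1/\epsilon)^2\rceil$. In time*
$$O\left(\mathrm{nnz}(A)+(s/\epsilon^2)^\omega\right)$$
*one can compute a number $\Delta^*\ge0$ and matrices $C,U,R$ with $\mathrm{rank}(U)\le m$, such that with high probability $A^*=CUR$ satisfies (1) for all non-empty closed sets $\mathcal C$ that lie in a linear subspace of dimension at most $s$. In addition, either of the following can be arranged.*

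*(a) The algorithm makes a single pass over $A$.*

*(b) $C$ consists of $O(m)$ columns of $A$, and $R$ consists of $O(m)$ rows of $A$.*

Taking $s=k(j+1)$ covers affine projective clustering, and $s=kj$ covers the linear case. The next theorem shows that the rank is optimal.

**Theorem 2.** *(a) Let $k\ge2$, $j\ge0$ and $\epsilon\le1/4$. There is a matrix $A$ such that every pair $(A^*,\Delta^*)$ satisfying (1) for all unions of $k$ affine $j$-dimensional subspaces has*
$$\mathrm{rank}(A^*)\ge\frac{k(j+1)}{192\,\epsilon^2}.$$
*For linear subspaces and $j\ge1$, the same holds with $j$ in place of $j+1$.*

*(b) Let $s\ge2$ and $\epsilon\in(0,1)$. There is a matrix $A$ such that every pair satisfying (1) for all the sets in Theorem 1 has $\mathrm{rank}(A^*)\ge(s-1)(1/\epsilon^2-1)$.*

*Remark 1.* By (a), Theorem 1 has the optimal rank for projective clustering up to a constant factor. By (b), its leading constant is also optimal for the full class of sets that it handles, as $s\to\infty$ and $\epsilon,\eta\to0$. Both lower bounds allow $A^*$ to have any number of rows, with arbitrary real weights.

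*Remark 2.* The running time is linear in the input size whenever $\mathrm{nnz}(A)\ge(s/\epsilon^2)^\omega$. One may also want the reduced points in orthonormal coordinates. In version (b), compute an orthonormal basis $V$ of the row space of $UR$, and then $C(URV)$. This takes an additional $O((n+d)(s/\epsilon^2)^{\omega-1})$ time.

*Remark 3.* In [19], $\Delta^*$ is defined through the exact singular values of $A$. Our constant is a different one, and it is computed within the stated time. Our guarantee also holds for every assignment of the points to $\mathcal C$, so it applies to constrained clustering as well.

### 1.2 Related work

The journal version of [12] obtains (1) with rank about $8s/\epsilon^2$. We know of no earlier matching lower bound on the rank. Cohen-Addad et al. [11] proved that $k$-means coresets need $\Omega(k/\epsilon^2)$ *points*. Our hard instance, like theirs, is built from orthonormal vectors.

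Smaller dimensions are known for weaker guarantees. Cohen et al. [8] preserve the $k$-means cost of every partition, with centers refitted after the reduction, in dimension $\lceil k/\epsilon\rceil$. Makarychev et al. [17] do so in dimension $O(\log(k/\epsilon)/\epsilon^2)$. Random projections for fitting subspaces are studied in [4,14]. These results concern optimal costs or partition costs and do not give (1). Sums of unsquared distances are treated in [20].

The algorithm of [19] can be accelerated by newer low-rank approximation routines [5,6,9,18]. For $m=(n+d)^{\Omega(1)}$, Chepurko et al. [5] find a $(1+\epsilon')$-approximation of rank $m$ in time $O(\mathrm{nnz}(A)+(n+d)m^{\omega-1}/\epsilon'+\mathrm{poly}(m/\epsilon'))$. The analysis in [19] uses $\epsilon'=\Theta(\epsilon^2)$. We compare the resulting bounds in Section 4.

Several of our tools are known. Forming a small core matrix from two-sided sketches follows [3,6,22]. Bounding spectral error by a Frobenius tail follows [8,10]. Feature selection for partition costs appears in [8], and CUR decompositions with Frobenius error in [2]. Our selection procedure adapts the barrier method [1], with batched steps and a high-power potential as in Lee and Sun [15]. Estimating row norms with a constant number of Gaussian vectors is used in [5,9].

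**Organization of the paper:** Section 2 collects notation and tools. Section 3 analyzes the effect of truncation. Section 4 proves Theorem 1(a), and Section 5 proves Theorem 1(b). Section 6 proves Theorem 2, and Section 7 lists open problems. Supporting lemmas are proved in the appendix.

## 2 Preliminaries

| Notation | Meaning |
|---|---|
| $\mathrm{nnz}(A)$ | number of non-zero entries |
| $\sigma_i(A)$, $A^{(i)}$ | $i$-th largest singular value, best rank-$i$ approximation |
| $\langle X,Y\rangle$ | $\mathrm{tr}(X^TY)$ |
| $P_C$, $P_R$ | orthogonal projectors onto the column space of $C$ and the row space of $R$ |
| $N$ | $n+d$ |
| $\tau$, $\nu$ | $\tau=\sum_{i>s}\sigma_i(A)^2$ and $\nu=\sqrt{\tau/m}$ |
| $\theta$, $\gamma$ | small positive constants, chosen in terms of $\eta$ and $\omega$ respectively |
| $r$, $\lambda$ | $r=\lceil m/\theta^2\rceil$ and $\lambda=\tau/r$ |

Note that $m\ge4s$ and $\theta^2\nu^2/2\le\lambda\le\theta^2\nu^2$.

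**Conventions:** "With high probability" (w.h.p.) means with probability $1-N^{-c}$, for any prescribed constant $c$. Constants in sizes and running times may depend on $\eta,\omega,c$. Constants in error bounds are absolute.

We count real arithmetic operations. As in [5], an SVD of a $p\times p$ matrix is charged like a matrix product, that is, $O(p^{\omega_0})$ for a constant $\omega_0<\omega$. In running times we assume $\mathrm{nnz}(A)\ge\max(n,d)$. We also assume $m\le N$, since otherwise $C=R=A$, $U=A^+$, $\Delta^*=0$ will do.

Call a matrix *small* if both its dimensions are $O(mN^{O(\gamma)})$. If $\gamma$ is small enough, then $N^{O(\gamma)}$ products and SVDs of small matrices cost
$$O\left(m^{\omega_0}N^{1-\omega_0/\omega}\right)=O(m^\omega+N),\tag{2}$$
by the weighted AM–GM inequality.

**Fact 1.** If $\mathrm{rank}(X)\le s$, then $\|A-X\|_F^2\ge\tau$. Also $|\langle F,X\rangle|\le\sqrt{\mathrm{rank}(X)}\,\|F\|_2\|X\|_F$, and $\sigma_{i+l-1}(X+Y)\le\sigma_i(X)+\sigma_l(Y)$.

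**Fact 2 (Lieb–Thirring [16]).** If $H\succeq0$, $P$ is an orthogonal projector and $p\ge1$, then $\mathrm{tr}\,(H^{1/2}PH^{1/2})^p\le\mathrm{tr}(PH^p)$.

**Fact 3 (matrix Bernstein [21]).** Let $X_i$ be independent, centered, symmetric $p\times p$ matrices with $\|X_i\|_2\le b$ and $\|\sum\mathbb EX_i^2\|_2\le v$. Then $\Pr[\|\sum X_i\|_2\ge x]\le2p\exp(-x^2/(2v+2bx/3))$.

**Fact 4.** Inequality (1) holds for all the sets in Theorem 1 provided that
$$\left|\|A^*-X\|_F^2+\Delta^*-\|A-X\|_F^2\right|\le\epsilon\|A-X\|_F^2\quad\text{whenever }\mathrm{rank}(X)\le s.\tag{3}$$
Indeed, (3) places $\|A^*-X\|_F^2+\Delta^*$ between $(1-\epsilon)\|A-X\|_F^2$ and $(1+\epsilon)\|A-X\|_F^2$. Minimize all three quantities over the matrices $X$ whose rows lie in $\mathcal C$.

**Definition 1.** $(C,R)$ is a *spanning pair* for $A$ if $\|(I-P_C)A\|_2^2\le\lambda$ and $\|A(I-P_R)\|_2^2\le\lambda$.

**Theorem 3 (sparse embeddings, Cohen [7]).** *For $B>2$ and $\theta,\delta\in(0,1/2)$, there is a random matrix $S$ with $O(Bp\log(p/\delta)/\theta^2)$ rows and $O(\log_B(p/\delta)/\theta)$ non-zero entries per column, with the following property. For any fixed $p$-dimensional subspace, with probability $1-\delta$ all its vectors satisfy $|\|Sx\|^2-\|x\|^2|\le\theta\|x\|^2$.*

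The next two lemmas are standard in substance. We prove them in the appendix because we need constant sparsity together with high probability.

**Lemma 1 (after [10]).** *For $p\ge1$ and ambient dimension at most $2N$, there is a distribution $\mathcal S(p)$ on matrices with $O(pN^{2\gamma})$ rows and $O(1)$ non-zero entries per column. For any fixed $M$, w.h.p. $S\sim\mathcal S(p)$ satisfies:*

*(i) if $\mathrm{rank}(M)\le p$, then $|\|SMx\|^2-\|Mx\|^2|\le\theta\|Mx\|^2$ for all $x$;*

*(ii) $\|M^TS^TSM-M^TM\|_2\le\theta(\|M\|_2^2+\|M\|_F^2/p)$.*

**Lemma 2.** *There is a small linear sketch of $A$, with $O(1)$ updates per entry of $A$, that has the following property. Given $C,R$ and a small $U$, all independent of the sketch, one can w.h.p. estimate $\|A-CUR\|_F^2$ within a factor $1\pm\theta\epsilon$ in time $O(\mathrm{nnz}(C)+\mathrm{nnz}(R)+N+m^\omega)$.*

## 3 Dimension reduction via truncation

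Discarding a part $E$ of $A$ changes $\|A-X\|_F^2$ by a constant plus $2\langle E,X\rangle$. The proof in [19] controls the error through a weak triangle inequality. We bound the inner product directly. This gives the right leading constant and tolerates a perturbation $F$ of small spectral norm, so $A^*$ need not be an orthogonal projection of $A$.

**Lemma 3.** *Let $m>s$ and $A=B+E+F$, where $\mathrm{rank}(B)\le m$, $B^TE=0$, $EB^T=0$ and $\|E\|_2\le\sigma_m(B)$. Put $\beta=\sqrt s/(\sqrt m-\sqrt s)$. If $\mathrm{rank}(X)\le s$, then*
$$2|\langle E,X\rangle|\le\beta\left(\|A-X\|_F+\sqrt{m+s}\,\|F\|_2\right)^2.$$

*Proof.* Let $Q$ and $P$ project onto the column space and row space of $B$, and put $\sigma=\sigma_m(B)$. Let $X'=(I-Q)X(I-P)$, and let $P'$ project onto the row space of $X'$. Then $\mathrm{rank}(P')\le s$ and $PP'=0$.

The map $\Phi(M)=QMP+(I-Q)MP'$ is an orthogonal projection for the Frobenius inner product, and $\|\Phi(F)\|_F\le\sqrt{m+s}\,\|F\|_2$. Moreover,
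$$\Phi(B+E-X)=(B-QXP)+(EP'-X').$$
Let $h$ and $y$ be the Frobenius norms of these two orthogonal summands. Since $B+E-X=A-X-F$,
$$\sqrt{h^2+y^2}\le\|A-X\|_F+\sqrt{m+s}\,\|F\|_2.$$

The matrix $QXP$ has rank at most $s$, so $h^2\ge(m-s)\sigma^2$. Put $e=\|EP'\|_F\le\sqrt s\,\sigma$. Since $\langle E,X\rangle=\langle EP',X'\rangle$ and $\|X'\|_F\le e+y$,
$$2|\langle E,X\rangle|\le2e(e+y)\le\beta y^2+(2+1/\beta)e^2\le\beta(y^2+h^2).$$
The last step uses $(2+1/\beta)s=\beta(m-s)$. ∎

**Corollary 1.** *If $m\ge s(1+1/\epsilon)^2$, then $A^*=A^{(m)}$ and $\Delta^*=\|A-A^{(m)}\|_F^2$ satisfy (3).*

*Proof.* Take $B=A^{(m)}$ and $F=0$. The left side of (3) is $2|\langle E,X\rangle|$, and $\beta\le\epsilon$. ∎

## 4 Faster dimension reduction for projective clustering

The algorithm computes an SVD inside a small sketch. We show that truncating it is close to an exact truncation of a matrix near $A$, so that Lemma 3 applies. Step 5 shrinks the singular values slightly, which keeps the additive constant non-negative.

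> **Algorithm 1: Dimension reduction from a spanning pair.**
>
> **Input:** $A$ and a spanning pair $(C,R)$, where $C$ has at most $p$ columns, $R$ has at most $p$ rows, and $r\le p=O(mN^{2\gamma})$.
>
> 1. Draw independent $T,S\sim\mathcal S(p)$, acting on $\mathbb R^n$ and $\mathbb R^d$. Compute $TC$, $SR^T$ and $TAS^T$.
> 2. Find $G_1,G_2$ such that the columns of $TCG_1$ and $SR^TG_2$ are orthonormal bases of the column spaces of $TC$ and $SR^T$.
> 3. Compute a compact SVD $(TCG_1)^T(TAS^T)(SR^TG_2)=V_1\Sigma V_2^T$, with singular values $\mu_1\ge\mu_2\ge\dots$. Write $y_i,z_i$ for the columns of $Y=CG_1V_1$ and $Z=R^TG_2V_2$.
> 4. Let $X_0=\sum_{i\le s}\mu_iy_iz_i^T$. Obtain an estimate $a$ of $\|A-X_0\|_F^2$ by Lemma 2.
> 5. Put $\zeta=\sqrt{\theta a/m}$ and $A^*=X_0+\sum_{s<i\le m}\max(\mu_i-\zeta,0)\,y_iz_i^T$.
> 6. Obtain an estimate $b$ of $\|A^*-X_0\|_F^2$ by a fresh use of Lemma 2, with the zero matrix in place of $A$.
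>
> **Output:** $A^*$ and $\Delta^*=\max(a-b,0)$.

Terms beyond the rank of $\Sigma$ are omitted. The matrices $Y,Z,X_0,A^*$ are kept in factored form. In particular, $A^*=CUR$ for a small matrix $U$ of rank at most $m$.

Put $B=\sum_{i\le m}\mu_iy_iz_i^T$. The following two lemmas are proved in the appendix.

**Lemma 4.** *If $S_1,S_2\sim\mathcal S(r)$, then w.h.p. $(AS_2^T,S_1A)$ is a spanning pair.*

**Lemma 5.** *In Algorithm 1, w.h.p. $\|Y^TY-I\|_2\le2\theta$ and $\|Z^TZ-I\|_2\le2\theta$, and there is a decomposition $A=B+E+F$ as in Lemma 3 with*
$$\|F\|_2=O(\theta\nu),\qquad\|A-B\|_2=O(\nu),\qquad\|A-B\|_F^2+\|A-X_0\|_F^2=O(\tau).$$

**Proof of Theorem 1(a):** We first show that Algorithm 1 achieves (3) for any spanning pair. Assume the conclusions of Lemmas 2 and 5. Then $\tau/2\le a=O(\tau)$. For small $\theta$ this gives
$$4\|F\|_2\le\zeta=O(\sqrt\theta\,\nu).$$
Also $B-A^*=YDZ^T$, where $D$ is diagonal with entries in $[0,\zeta]$. Hence $\|B-A^*\|_2\le2\zeta$. For $i\le m$, the vector $z_i$ lies in the row space of $B$, so $Ez_i=0$.

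*The additive constant.* Define
$$\Delta=\|A-X_0\|_F^2-\|A^*-X_0\|_F^2=\|A-A^*\|_F^2+2\langle A-A^*,A^*-X_0\rangle.$$
The last inner product is a non-negative combination of the numbers $y_i^T(A-A^*)z_i$ with $s<i\le m$ and $\mu_i>\zeta$. For such $i$ we have $D_{ii}=\zeta$, and therefore
$$y_i^T(A-A^*)z_i=(Y^TYDZ^TZ)_{ii}+y_i^TFz_i\ge(1-4\theta-4\theta^2)\zeta-2\|F\|_2\ge0.$$
Thus $\Delta\ge0$. Both estimated squared norms are then $O(\tau)$, and
$$|\Delta^*-\Delta|\le|a-b-\Delta|=O(\theta\epsilon\tau).\tag{4}$$

*The error.* Let $\mathrm{rank}(X)\le s$ and put $f=\|A-X\|_F^2\ge\tau$. Expanding the squares and using $\langle E,X_0\rangle=0$,
$$\|A^*-X\|_F^2+\Delta-f=2\langle A-A^*,X-X_0\rangle=2\langle E,X\rangle+2\langle F+B-A^*,X-X_0\rangle.$$

The choice of $m$ gives $\beta\le\epsilon/\sqrt{1+\eta}$. Also $\sqrt{m+s}\,\|F\|_2=O(\theta\sqrt\tau)$. By Lemma 3, the first term has absolute value at most $(1+O(\theta))\epsilon f/\sqrt{1+\eta}$.

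The matrix $X-X_0$ has rank at most $2s$ and Frobenius norm at most $\|A-X\|_F+\|A-X_0\|_F=O(\sqrt f)$. By Fact 1, the second term has absolute value
$$O\left(\sqrt\theta\,\nu\sqrt{sf}\right)=O\left(\sqrt\theta\sqrt{s/m}\,f\right)=O(\sqrt\theta\,\epsilon f).$$
Adding (4), the left side of (3) is at most $\left((1+\eta)^{-1/2}+O(\sqrt\theta)\right)\epsilon f$. This is at most $\epsilon f$ when $\theta$ is small enough in terms of $\eta$. Fact 4 now gives (1).

*Running time.* Use the spanning pair of Lemma 4. The algorithm accesses $A$ only through $AS_2^T$, $S_1A$, $TAS^T$ and the sketch in step 4. All these maps can be drawn in advance, and each entry of $A$ causes $O(1)$ updates. One pass therefore suffices, and $\mathrm{nnz}(C)+\mathrm{nnz}(R)=O(\mathrm{nnz}(A))$. The remaining work consists of sparse sketches of $C$ and $R$ and a constant number of operations on small matrices. By (2), the total time is $O(\mathrm{nnz}(A)+m^\omega)$. ∎

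**Comparison with earlier constructions:** Constant factors in running times are omitted.

| Method | Rank | Time |
|---|---|---|
| [12] | about $8s/\epsilon^2$ | one SVD of $A$ |
| [19] | $\lceil52s/\epsilon^2\rceil$ | $\mathrm{nnz}(A)s/\epsilon^3+Ns^2/\epsilon^6$ |
| [19] with [5] | $\lceil52s/\epsilon^2\rceil$ | $\mathrm{nnz}(A)+Ns^{\omega-1}/\epsilon^{2\omega}+\mathrm{poly}(s/\epsilon)$ |
| Theorem 1, orthonormal coordinates | $m$ | $\mathrm{nnz}(A)+Ns^{\omega-1}/\epsilon^{2\omega-2}$ |
| Theorem 1, factored form | $m$ | $\mathrm{nnz}(A)+s^\omega/\epsilon^{2\omega}$ |

## 5 Dimension reduction via row and column selection

To prove Theorem 1(b), it suffices to find a spanning pair made of $O(m)$ columns and rows of $A$. We first sample too many rows, and then choose among them with the next lemma, proved in the appendix.

**Lemma 6.** *Let $G$ be a positive definite $t\times t$ matrix, let $\rho\ge\max(1,\mathrm{tr}\,G^{-1})$, and let $q\ge1$ be an integer. Using $O(q\rho^{1/q})$ inversions and SVDs of order at most $t$, one can find, with probability at least $1/4$, a set $J$ that omits at most $128q\rho$ indices and satisfies $G_{JJ}\succeq I$. Failure is detected.*

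**Proof of Theorem 1(b):** We select rows; columns are selected by applying the same procedure to $A^T$. Run version (a) to obtain $B=Y_m\Sigma_mZ_m^T$ and the estimate $a$. Put $\hat\nu=\sqrt{a/m}=\Theta(\nu)$, $\xi=\theta^2$ and
$$M=[\,Y_m,\ (A-B)/\hat\nu\,].$$
If $a=0$, then $A=B$ and we omit the second block. By Lemma 5, $\|M\|_2=O(1)$ and $\|M\|_F^2=O(m)$. We will select $O(m)$ rows such that
$$Mw\text{ vanishes on the selected rows}\ \Longrightarrow\ \|Mw\|\le\xi\|w\|.\tag{5}$$

*Why (5) suffices.* Let $x$ be a unit vector orthogonal to the selected rows of $A$. Then $Ax=Mw$ for $w=(\Sigma_mZ_m^Tx,\ \hat\nu x)$, and
$$\|w\|\le2\|Bx\|+\hat\nu\le2\|Ax\|+O(\nu).$$
So (5) gives $\|Ax\|=O(\theta^2\nu)\le\sqrt\lambda$, as Definition 1 requires.

*Sampling.* Draw $O(1/\gamma)$ standard Gaussian vectors $g_l$, and put $u_i=N^{2\gamma}\max_l(Mg_l)_i^2$. A standard Gaussian has absolute value below $N^{-\gamma}$ with probability at most $N^{-\gamma}$. Hence w.h.p. every row $M_i$ satisfies
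$$\|M_i\|^2\le u_i\le O(N^{2\gamma}\log N)\|M_i\|^2.$$
Keep row $i$ independently with probability $p_i=\min(1,c'u_i\log N)$, for a large constant $c'$, and divide it by $\sqrt{p_i}$. Let $M'$ be the resulting matrix and $t$ its number of rows.

The centered summands of $M'^TM'$ have norm at most $b_0=1/(c'\log N)$ and total variance at most $b_0\|M\|_2^2$. Fact 3 and its scalar case give, w.h.p.,
$$\|M'^TM'-M^TM\|_2\le\xi^2/2,\qquad\|M'\|_F^2=O(m),\qquad t=O(mN^{3\gamma}).$$

*Choosing among the sampled rows.* Draw $S'\sim\mathcal S(t)$ and put $K=(M'S'^T)(M'S'^T)^T$. By Lemma 1(i), $\tfrac12M'M'^T\preceq K\preceq2M'M'^T$. Let
$$G=(4K/\xi^2+I/t)^{-1}.$$
Then $\mathrm{tr}\,G^{-1}=O(m/\xi^2)$. Also $G^{-1}\succeq(2/\xi^2)M'M'^T$, which implies $M'^TGM'\preceq(\xi^2/2)I$.

Apply Lemma 6 with $q=\lceil1/\gamma\rceil$, making up to $O(\log N)$ attempts. Select the $O(m)$ sampled rows outside $J$. If $Mw$ vanishes on them, then $v=M'w$ is supported on $J$. Consequently,
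$$\|Mw\|^2\le\|v\|^2+\tfrac{\xi^2}2\|w\|^2\le v^TGv+\tfrac{\xi^2}2\|w\|^2\le\xi^2\|w\|^2,$$
which is (5).

*Running time.* The matrix $M$ is never formed. The vectors $Mg_l$ and the matrix $M'S'^T$ are computed from $A$ and the factors of $Y_m$ and $B$, using $O(\mathrm{nnz}(A))$ time and products of small matrices. Lemma 6 uses $N^{O(\gamma)}$ operations on small matrices. Finally, run Algorithm 1 on the selected pair with fresh randomness. Its correctness was proved in Section 4, and (2) bounds the total time. ∎

## 6 A matching lower bound

Both parts use a symmetry. If an orthogonal map $\Psi$ fixes every row of $A^*$, then $A^*$ gives the same cost to $\mathcal C$ and $\Psi\mathcal C$. So (1) forces
$$(1-\epsilon)\,\mathrm{dist}^2(A,\Psi\mathcal C)\le(1+\epsilon)\,\mathrm{dist}^2(A,\mathcal C).\tag{6}$$

**Proof of Theorem 2(a):** Let $h=j+1$ in the affine case and $h=j$ in the linear case. Put
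$$q=\lfloor k/2\rfloor h,\qquad D=\lfloor1/(16\epsilon^2)\rfloor,\qquad n=qD,\qquad L=\lceil\sqrt{2q/\epsilon}\rceil.$$
Split the $n$ indices into $q$ blocks of size $D$. Work in $\mathbb R^q\oplus\mathbb R^n\oplus\mathbb R^{2n}$, and let $u_b$ and $e_i$ be the standard bases of the first two summands. For $i$ in block $b$, the $i$-th row of $A$ is $a_i=Lu_b+e_i$.

Suppose that $\mathrm{rank}(A^*)\le n/2$. Let $V$ consist of the vectors in the second summand that are orthogonal to all rows of $A^*$. Then $n/2\le\dim V\le n$. The third summand contains a subspace $V'$ of the same dimension that is also orthogonal to these rows. Let $\Psi$ exchange $V$ and $V'$ isometrically and fix $(V\oplus V')^\perp$. It fixes the rows of $A^*$ and every $u_b$.

*The query.* Let $P$ project onto $V$. A random sign vector $\chi$ supported on block $b$ has $\mathbb E\|P\chi\|^2=\sum_{i\in b}P_{ii}$. Choose $\chi_b$ attaining at least this value, and put
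$$v_b=P\chi_b/\sqrt D,\qquad\Gamma=\sum_b\|P\chi_b\|^2\in[n/2,\,n].$$
Divide the blocks into $\lfloor k/2\rfloor$ groups of $h$ blocks. For each group, take the affine hull of its points $Lu_b+v_b$ and the affine hull of its points $Lu_b-v_b$. In the linear case take linear spans instead. These subspaces have dimension $j$. Let $\mathcal C$ be their union, repeating one of them if $k$ is odd.

*The cost of $\mathcal C$.* Assign $a_i$ to $Lu_b+\chi_b(i)v_b$. Since $\langle\chi_b,P\chi_b\rangle=\|P\chi_b\|^2$ and $\Gamma\ge n/2$,
$$\mathrm{dist}^2(A,\mathcal C)\le n+\Gamma-\frac{2\Gamma}{\sqrt D}\le(n+\Gamma)\left(1-\frac{8\epsilon}3\right).$$

*The cost of $\Psi\mathcal C$.* Let $W$ be the matrix with columns $\Psi v_b$, which lie in the third summand. Then $\|W\|_2^2\le\Gamma/D\le q$. Every point of $\Psi\mathcal C$ has the form $Lx\pm Wx$ with $x\in\mathbb R^q$. Its squared distance from $a_i$ is
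$$1+L^2\|x-u_b\|^2+\|Wx\|^2.$$
By the triangle inequality and Cauchy–Schwarz,
$$\|v_b\|^2\le\left(\|Wx\|+\sqrt q\,\|x-u_b\|\right)^2\le(1+q/L^2)\left(\|Wx\|^2+L^2\|x-u_b\|^2\right).$$
Summing over the rows gives $\mathrm{dist}^2(A,\Psi\mathcal C)\ge(n+\Gamma)/(1+\epsilon/2)$.

The ratio of the two costs is therefore at most
$$(1-8\epsilon/3)(1+\epsilon/2)<1-2\epsilon<\frac{1-\epsilon}{1+\epsilon},$$
which contradicts (6). Hence $\mathrm{rank}(A^*)>n/2$. Finally, $\lfloor k/2\rfloor\ge k/3$ and $D\ge1/(32\epsilon^2)$, so $n/2\ge kh/(192\epsilon^2)$. ∎

**Proof of Theorem 2(b):** Let $n$ be the largest integer strictly below $(s-1)/\epsilon^2$, and let $L=1+1/\epsilon$. The rows of $A$ are $a_i=(iL,e_i)\in\mathbb R\oplus\mathbb R^n$.

Suppose that $\mathrm{rank}(A^*)\le n-(s-1)$. Then some $(s-1)$-dimensional subspace $V\subseteq\mathbb R^n$ is orthogonal to the rows of $A^*$. Let $P$ project onto $V$, and define
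$$\mathcal C_\pm=\{(iL,\ \pm Pe_i/\epsilon):1\le i\le n\}.$$
Both sets lie in the $s$-dimensional space $\mathbb R\oplus V$. The reflection that negates $V$ exchanges them and fixes the rows of $A^*$.

The $i$-th point of either set is within distance $L$ of $a_i$, and all the others are at distance at least $L$. Thus
$$\mathrm{dist}^2(A,\mathcal C_\pm)=n+\frac{s-1}{\epsilon^2}\mp\frac{2(s-1)}\epsilon.$$
Inequality (6) with $\mathcal C=\mathcal C_+$ simplifies to $n\ge(s-1)/\epsilon^2$, a contradiction. Hence $\mathrm{rank}(A^*)\ge n+1-(s-1)\ge(s-1)(1/\epsilon^2-1)$. ∎

**Corollary 2.** *For $k\ge2$ and $\epsilon\le1/4$, the worst-case rank needed to satisfy (1) for every set of $k$ centers is $\Theta(k/\epsilon^2)$. It is attained in time $O(\mathrm{nnz}(A)+(k/\epsilon^2)^\omega)$.*

In particular, the dimension $\lceil k/\epsilon\rceil$ of [8] cannot be extended from partitions to arbitrary centers.

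## 7 Conclusion and open problems

For $k\ge2$, the optimal rank for affine projective clustering is $\Theta(k(j+1)/\epsilon^2)$. It can be reached in time linear in the input plus a term independent of $n$ and $d$, either in one pass or by selecting rows and columns.

Two questions remain. We determined the leading constant for general sets in an $s$-dimensional subspace, but for unions of subspaces there is still a constant-factor gap. We also do not know whether the dependence on $\epsilon$ in the term $(s/\epsilon^2)^\omega$ can be improved.

## Appendix

**Proof of Lemma 1:** Apply Theorem 3 with $B=2+N^\gamma$, with $\delta$ a small inverse polynomial in $N$, and with subspace dimension $2p$, capped at the ambient dimension. This gives the size, the sparsity and (i).

For (ii) we use the block argument of [10]. Split the SVD of $M$ into consecutive blocks $M_1,M_2,\dots$ of $p$ terms each. By a union bound, w.h.p. $S$ embeds the joint column space of every two blocks. The row spaces of the blocks are orthogonal, so for a unit vector $x$,
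$$|x^TM^T(S^TS-I)Mx|\le\theta\Big(\sum_b\|M_bx\|\Big)^2\le\theta\sum_b\|M_b\|_2^2.$$
Now use $\|M_{b+1}\|_2^2\le\|M_b\|_F^2/p$. ∎

**Proof of Lemma 2:** Let $H$ be a CountSketch matrix with $w$ rows, so each column has one random sign in a uniformly random position. For fixed $M$, the difference $\|HM\|_F^2-\|M\|_F^2$ is a sum of uncorrelated centered terms $\pm2\langle M_i,M_l\rangle$ over pairs $i<l$, each present with probability $1/w$. Its variance is at most $2\|M\|_F^4/w$.

Take two independent such matrices $H,H'$ with $w=\lceil144N^\gamma/(\theta\epsilon)^2\rceil$. Apply Chebyshev's inequality twice, with relative error $\theta\epsilon/3$. Then $\|HMH'^T\|_F^2=(1\pm\theta\epsilon)\|M\|_F^2$, except with probability $N^{-\gamma}/4$. The median of $l$ copies fails with probability at most $2^l(N^{-\gamma}/4)^{l/2}=N^{-\gamma l/2}$, so a constant $l$ suffices.

For $M=A-CUR$, store $HAH'^T$ and subtract $(HC)U(RH'^T)$. The time bound follows from (2). ∎

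**Proof of Lemma 4:** We treat $R=S_1A$; the other side is symmetric. If $\tau=0$, then Lemma 1(i) shows that $R$ and $A$ have the same kernel.

Otherwise put $M=A(A^TA+\lambda I)^{-1/2}$. Then $\|M\|_2\le1$ and $\|M\|_F^2\le s+\tau/\lambda\le2r$. By Lemma 1(ii), for all $x$,
$$\left|\|Rx\|^2-\|Ax\|^2\right|\le3\theta\left(\|Ax\|^2+\lambda\|x\|^2\right).$$
If $Rx=0$ and $\theta\le1/6$, this gives $\|Ax\|^2\le\lambda\|x\|^2$. ∎

**Proof of Lemma 5:** Put $Y_1=CG_1$ and $Z_1=R^TG_2$. By Lemma 1(i), $T$ embeds the column space of $C$. Since $TY_1$ has orthonormal columns, the columns of $Y_1$ form a basis of that space and $\|Y_1^TY_1-I\|_2\le2\theta$. The analogous statements hold for $Z_1$. The bounds pass to $Y$ and $Z$.

*The error before truncation.* Let $\Pi_1=Y_1(TY_1)^TT$ and $\Pi_2=S^T(SZ_1)Z_1^T$. Then $\Pi_1C=C$, $R\Pi_2=R$, and $\tilde A:=Y\Sigma Z^T=\Pi_1A\Pi_2$.

Put $F_1=(I-P_C)A$ and $F_2=A(I-P_R)$. The $i$-th singular value of either is at most $\min(\sqrt\lambda,\sigma_i(A))$. So their squared Frobenius norms are at most $s\lambda+\tau\le2p\lambda$. By Lemma 1(ii), $\|TF_1\|_2$ and $\|F_2S^T\|_2$ are $O(\sqrt\lambda)$. Next consider
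$$F_3:=A(I-\Pi_2)=F_2-F_2S^T(SZ_1)Z_1^T.$$
The subtracted matrix has rank at most $p$ and spectral norm $O(\sqrt\lambda)$. Hence $\|F_3\|_2^2=O(\lambda)$ and $\|F_3\|_F^2=O(p\lambda)$. As $F_3$ is independent of $T$, Lemma 1(ii) gives $\|TF_3\|_2=O(\sqrt\lambda)$. Since $\|\Pi_1M\|_2\le2\|TM\|_2$ for every $M$,
$$\|A-\tilde A\|_2=\|F_1-\Pi_1F_1+\Pi_1F_3\|_2=O(\theta\nu).\tag{7}$$

Near-orthonormality of $Y$ and $Z$ gives $\sigma_i(\tilde A)\ge(1-2\theta)\mu_i$. With (7), this yields
$$\mu_i\le2\sigma_i(A)+O(\theta\nu).\tag{8}$$
Since $\sigma_m(A)^2\le\tau/(m-s)$, we get $\mu_m=O(\nu)$.

*The decomposition.* If $\mathrm{rank}(\Sigma)\le m$, take $E=0$. Otherwise put $E_0=\tilde A-B$, so that $\|E_0\|_2\le(1+2\theta)\mu_m$, while $\sigma_m(B)\ge(1-2\theta)\mu_m$. Let $Q$ and $P$ project onto the spans of $y_1,\dots,y_m$ and $z_1,\dots,z_m$.

The off-diagonal blocks of $Y^TY$ and $Z^TZ$ have norm at most $2\theta$. Hence $\|QE_0\|_2$ and $\|E_0P\|_2$ are $O(\theta\mu_m)$. Define
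$$E=\frac{1-2\theta}{1+2\theta}\,(I-Q)E_0(I-P).$$
This matrix meets the hypotheses of Lemma 3, and $\|E-E_0\|_2=O(\theta\nu)$. In both cases, (7) shows that $F=A-B-E$ has norm $O(\theta\nu)$ and that $\|A-B\|_2=O(\nu)$.

*The Frobenius bounds.* By Fact 1, $\sigma_{m+i}(A-B)\le\sigma_i(A)$. Therefore
$$\|A-B\|_F^2\le(m+s)\,O(\nu^2)+\tau=O(\tau).$$
By (8), $\|B-X_0\|_F^2\le2\sum_{s<i\le m}\mu_i^2=O(\tau)$. The triangle inequality then bounds $\|A-X_0\|_F$. ∎

**Proof of Lemma 6:** We maintain a set $J$ and a barrier $\ell$ with $G_{JJ}\succ\ell I$. Define
$$H=(G_{JJ}-\ell I)^{-1},\qquad\phi=\mathrm{tr}\,H+\mathrm{tr}\,H^q.$$
Initially $J$ contains all indices and $\ell=-1$. Then $H\preceq I$ and $H\preceq G^{-1}$, so $\phi\le2\rho$.

Put $L=\lceil(4\rho)^{1/q}\rceil$ and $\delta=1/(4qL)$. Perform $8qL$ rounds as follows. If $\phi>4\rho$, abort. Otherwise $\|H\|_2\le L$; delete each $i\in J$ independently with probability $H_{ii}/L$, and then increase $\ell$ by $\delta$. If no round aborts, the final barrier is $\ell=1$.

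*The effect of deletion.* Let $u_i=H^{1/2}e_i/\sqrt{H_{ii}}$, a unit vector. Let $\Omega=\sum_{i\text{ deleted}}u_iu_i^T$, and let $P$ project onto $\ker\Omega$. By the Schur complement formula, the new inverse, padded with zeros, is $H_1=H^{1/2}PH^{1/2}\preceq H$. Independence gives
$$\mathbb E\,\Omega=H/L,\qquad\mathbb E\,\Omega^2\preceq\mathbb E\,\Omega+(\mathbb E\,\Omega)^2\preceq2H/L.$$
Since $P\preceq(I-\Omega/2)^2$, it follows that $\mathbb EP\preceq I-H/(2L)$. By Fact 2, for $p\in\{1,q\}$,
$$\mathbb E\,\mathrm{tr}\,H_1^p\le\mathrm{tr}\,H^p-\frac{\mathrm{tr}\,H^{p+1}}{2L}.$$

*The effect of moving the barrier.* Each eigenvalue $x\le L$ of $H_1$ becomes $x/(1-\delta x)$. As $p\delta x\le1/4$, the condition $G_{JJ}\succ\ell I$ is preserved, and
$$\left(\frac x{1-\delta x}\right)^p\le x^p(1+2p\delta x)\le x^p+\frac{x^{p+1}}{2L}.$$
Since $\mathrm{tr}\,H_1^{p+1}\le\mathrm{tr}\,H^{p+1}$, this increase is at most the expected decrease from deletion.

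Thus $\phi$, frozen at an abort, is a non-negative supermartingale. It exceeds $4\rho$ at some point with probability at most $1/2$. An executed round deletes $\mathrm{tr}\,H/L\le4\rho/L$ indices in expectation, so the expected total is at most $32q\rho$. By Markov's inequality, the total exceeds $128q\rho$ with probability at most $1/4$. Both kinds of failure are visible to the algorithm, and with probability at least $1/4$ neither occurs. ∎
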